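# Structure learning without a gap: Greedy algorithms optimize the Bregman score for every one-parameter exponential family but one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex-greedy algorithms learn a directed acyclic graph (DAG) with polynomially many score evaluations. Their guarantees assume a gap between correct and incorrect choices, so one weak edge can make them vacuous. We show that exponential family DAGs need no such assumption. For every natural exponential family with at least three support points, we give a greedy algorithm that comes within $\epsilon$ of the global minimum of the Bregman score in polynomial time. It learns the distribution in KL divergence, recovers every mechanism uniformly, and finds every edge of strength above $2\epsilon$ without reporting a false or reversed edge. The result covers generalized linear models of bounded width and arbitrary degree, and nonparametric models of bounded in-degree. The algorithm may order vertices incorrectly, and the main step is to prove that these errors do not compound. For the one remaining family, the Bernoulli family, we show that the same optimization problem is NP-hard.

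## 1 Introduction

An Ising model of bounded width can be learned to any accuracy in polynomial time, with no assumption on its weak edges [12]. For directed models the situation is different. Efficient order-based algorithms choose one vertex at a time, and their analysis is an induction in which all earlier choices are correct. This requires every wrong choice to be worse by a detectable margin. An edge below the noise level breaks the induction, after which the analysis says nothing about the strong edges either.

Rajendran, Kivva, Gao and Aragam [15] unified these algorithms as greedy forward-backward search (GFBS). They introduced Bregman scores, which are the likelihoods of exponential family DAGs, and proved recovery under equal Bregman information and a gap condition. They asked whether greedy search can globally optimize such scores beyond linear models, and whether natural assumptions circumvent the NP-hardness of score-based learning.

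We answer this question for exponential family DAGs with bounded parameters, using a new greedy rule. Tractability is decided by the number of support points of the family.

**Contributions**

- If the family has at least three support points, a vertex-greedy algorithm approximates the global minimum of the Bregman score to within $\epsilon$ in time polynomial in $1/\epsilon$ and the number of vertices (Theorem 4.1). We assume neither faithfulness, equal information, nor a minimum edge strength.
- The algorithm also recovers the mechanisms and the strong edges. Consequently, polynomially close distributions have close mechanisms (Corollary 4.2).
- For generalized linear models, the exponent of the running time is an absolute constant, whatever the degrees. This is a directed counterpart of the result for Ising models.
- For the Bernoulli family the problem is NP-hard, even with samples from a fully observed logistic network of in-degree three and arbitrarily small width (Theorem 6.1).

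**Previous work**

The closest algorithmic work is by Park and Raskutti [14], who order vertices by overdispersion in families with quadratic variance functions; see also [13, 19]. They already note that the Bernoulli family must be excluded for identifiability. Their guarantees need sparsity and separation conditions. So do the recovery guarantees for equal variances, which depend on a gap or a minimum weight [6, 9, 11]. When such conditions hold, several of these methods use far fewer samples than ours. That mixing an exponential family causes overdispersion is classical [16], and our statistic is a normalized score test for it [8].

Deng, Lee and Aragam [10] give finite-sample guarantees for generalized linear DAGs. These concern global minimizers of a nonconvex program, and assume a minimum signal and a likelihood gap between orders. Song, Park and Park [17] prove identifiability and consistency for nonlinear mechanisms, without knowing the family. Efficient learning without a gap is known for trees [5] and for other restricted graphs, such as those with a given chordal skeleton [4]. It is also known when the output may be a factor graph [1], which has no edge directions.

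Large-sample structure learning is NP-hard [7], also under a realizability promise [3]. Those reductions use marginals of networks with hidden variables. Ours produces logistic networks that satisfy every hypothesis of our positive result except the support condition.

## 2 Background

**Exponential family DAGs.** Let $\nu$ be a known probability measure on $\mathbb R$ that is not a point mass. Suppose that $\psi(\theta)=\log\int e^{\theta x}\,d\nu(x)$ is finite on a neighborhood of $\Theta=[-B,B]$. Write
$$\ell_\theta(x)=\theta x-\psi(\theta),\qquad d\nu_\theta=e^{\ell_\theta}d\nu,\qquad \mu_\theta=\psi'(\theta),\qquad V_\theta=\psi''(\theta).$$

Parents act through a known measurable feature $s:\mathbb R\to[-1,1]$ that is not $\nu$-almost surely constant. Let $\mathcal Z$ be the support of the law of $s$ under $\nu$, and put $Z_k=s(X_k)$.

A *mechanism* is a function $\mathcal Z^d\to\Theta$. A *model* consists of a DAG $W$ on $[d]$ and mechanisms $f_i$ depending only on the coordinates in $\mathrm{pa}(i)$. Its law $P$ has density $\exp\sum_i\ell_{f_i(z)}(x_i)$ with respect to $\nu^{\otimes d}$. Thus $X_i$ has law $\nu_{f_i(Z)}$ given its non-descendants.

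**Model classes.** We consider two classes. Each comes with a convex set $\mathcal F(A)$ of mechanisms depending only on the coordinates in $A$.

- **(Lin)** Here $f_i(z)=b_i+\sum_kw_{ik}z_k$, and the width is bounded: $|b_i|+\sum_k(|w_{ik}|+|w_{ki}|)\le B$ for all $i$. Degrees are arbitrary. The set $\mathcal F(A)$ consists of the affine functions of $z_A$ whose coefficients, including the intercept, have $\ell_1$ norm at most $B$.
- **(Lip)** Each vertex has at most $q$ parents, and $f_i$ is $L$-Lipschitz for the maximum norm. Out-degrees are arbitrary. We assume $\nu(|s-z|\le t)\ge c_0t^\omega$ for all $z\in\mathcal Z$ and $t\in(0,1]$. For $|A|\le q$, the set $\mathcal F(A)$ consists of the $L$-Lipschitz mechanisms of $z_A$.

The condition on $s$ in (Lip) holds if $s$ takes finitely many values, or if $\nu$ is atomless and $s$ is its distribution function. If $\nu$ has finite support and $s$ is injective on it, then for a suitable $L$ the class contains *all* mechanisms with at most $q$ parents.

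**The Bregman score.** Up to an additive constant, the Bregman score generated by the Legendre dual $\psi^*$ is [15, Lemma 4.2]
$$S(W')=-\sum_i\sup_g\mathbb E\,\ell_{g(X)}(X_i).$$
Here $g$ ranges over all measurable natural parameters that depend only on the parents of $i$ in $W'$. It follows that
$$S(W')-S(W)=\inf_{\tilde P}\mathrm{KL}(P\|\tilde P),\tag{1}$$
where $\tilde P$ ranges over the laws defined on $W'$ by such functions. So $W$ is a global minimizer, and the difficulty is to find one.

**Notation.** We write $\mathbb E$, $\mathbb E_\theta$ and $\hat{\mathbb E}$ for means under $P$, under $\nu_\theta$, and over $n$ independent samples. The *strength* $\mathrm{str}_k(g)$ is the supremum of $|g(z)-g(z')|$ over pairs differing only in coordinate $k$. The strength of an edge $k\to i$ is $\mathrm{str}_k(f_i)$. To *freeze* a coordinate is to replace it by a fixed point of $\mathcal Z$.

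Positive constants $c,C$ depend only on $\nu,s,B$ and, in (Lip), on $q,L,c_0,\omega$. We assume that $s$, $\psi$ and the derivatives of $\psi$ can be evaluated, and that finite nets of $\mathcal Z$ can be listed.

## 3 The GOS algorithm

Let $\pi_\theta(x)$ be the monic quadratic orthogonal to $1$ and $x$ under $\nu_\theta$. A quadratic has at most two roots, so $\mathbb E_\theta\pi_\theta^2>0$ when $\nu$ has at least three support points. We assume this until Section 6. Define
$$Q_\theta(x)=\frac{V_\theta}{\mathbb E_\theta\pi_\theta^2}\,\pi_\theta(x),\qquad D_\theta(x)=\partial_\theta\big(\ell_\theta(x)+Q_\theta(x)\big).$$

The polynomial $Q$ measures overdispersion, normalized to estimate missing log-likelihood. The polynomial $D$ detects bias in that estimate. For unit-variance Gaussians, $Q_\theta=((x-\theta)^2-1)/2$ and $D_\theta=0$. For the Poisson family, $Q_\theta=((x-\mu_\theta)^2-x)/(2\mu_\theta)$ and $D_\theta=-Q_\theta$.

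At a vertex $j$, we abbreviate $\ell_{g(Z)}(X_j)$, $Q_{g(Z)}(X_j)$ and $D_{g(Z)}(X_j)$ to $\ell_g$, $Q_g$ and $D_g$. Let $\mathrm{Fit}(j,A)$ return a $g\in\mathcal F(A)$ that maximizes $\hat{\mathbb E}\ell_g$ to within $\eta$.

> **Algorithm 1: Greedy Overdispersion Search (GOS)**
>
> **Input:** samples and tolerances $\eta,\tau,\rho$.
>
> **Forward phase.** Start with $T=\emptyset$ and repeat $d$ times:
>
> 1. For each $j\notin T$, form *candidates* as follows.
>    - (Lin) Start with $A=T$. Set $g=\mathrm{Fit}(j,A)$ and remove from $A$ every $k$ with $|\hat{\mathbb E}[Z_kD_g]|>\tau$. Refit and repeat until nothing is removed. The last $g$ is the candidate.
>    - (Lip) For each $A\subseteq T$ with $|A|\le q$, the function $g=\mathrm{Fit}(j,A)$ is a candidate if $|\hat{\mathbb E}[hD_g]|\le\tau$ for all $h\in\mathcal F(A)$.
> 2. Choose the vertex $j$ and candidate $g$ with the least $\hat{\mathbb E}Q_g$. Append $j$ to $T$ and set $g_j=g$.
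>
> **Backward phase.** Compute every $\mathrm{str}_k(g_j)$ to within $\rho$. Obtain $\hat f_j$ from $g_j$ by freezing all coordinates whose computed strength is at most $3\rho$.
>
> **Output:** the mechanisms $\hat f_j$, the DAG $\hat W$ of unfrozen coordinates, and their law $\hat P$.

**Computational complexity.** GOS makes $O(d^3)$ fits in (Lin) and $O(d^{q+2})$ fits in (Lip). In (Lin), a fit maximizes a concave function over an $\ell_1$ ball. In (Lip), the variables are the values of $g$ at the samples, subject to range and pairwise Lipschitz constraints. Any feasible vector extends to a member of $\mathcal F(A)$ by McShane's formula and clipping. The test over $h$ is a pair of linear programs on the same polytope. The running time is therefore polynomial in $n,d,1/\eta$ and $1/\rho$.

**Comparison to GFBS.** GFBS compares raw local scores, which is why it needs the vertices to have equal information. GOS compares estimates of how far each local score is from its true value. It also screens the parents within each round, because $T$ may already contain descendants of $j$.

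## 4 Global optimality via overdispersion

### 4.1 Main result

**Theorem 4.1.** *Suppose that $\nu$ has at least three support points and that the model belongs to (Lin) or (Lip). Let $\epsilon,\delta\in(0,1)$. With the tolerances of Section 5, GOS uses $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ samples and time. With probability at least $1-\delta$:*

1. *$S(\hat W)\le\min_{W'}S(W')+\epsilon$, where the minimum is over all DAGs, and $\mathrm{KL}(P\|\hat P)\le\epsilon$;*
2. *$\|\hat f_i-f_i\|_\infty\le\epsilon$ for every $i$;*
3. *$\hat W$ is a subgraph of $W$ and contains every edge of strength greater than $2\epsilon$.*

*In (Lin), $n=\tilde O(d^{13}/\epsilon^4)$ samples suffice.*

The proof also applies when each vertex has its own known family, taken from a fixed finite list.

**Corollary 4.2.** *There is a polynomial $p$ such that any two models of the same class within total variation $1/p(d,1/\epsilon)$ have mechanisms within $2\epsilon$ of each other, uniformly.*

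To see this, take $\delta=1/4$ and $p=4n$. The two laws of the sample are within $1/4$ in total variation, so some output satisfies conclusion 2 for both models.

### 4.2 Why ordering errors do not compound

We begin with the properties of $Q$ and $D$.

**Lemma 4.3.** *For all $\theta,\xi\in\Theta$:*

- *(a) $\mathbb E_\theta Q_\theta=0$ and $\mathbb E_\theta Q_\xi\ge c(\theta-\xi)^2$. Also $c(\theta-\xi)^2\le\mathbb E_\theta[\ell_\theta-\ell_\xi]\le C(\theta-\xi)^2$.*
- *(b) $|\mathbb E_\theta D_\xi|\le C(\theta-\xi)^2$.*
- *(c) Each of $\ell_\theta-\ell_\xi$, $Q_\theta-Q_\xi$ and $D_\theta-D_\xi$ is at most $C|\theta-\xi|(1+x^2)$ in absolute value.*

Define the *regret* of a mechanism $g$ at vertex $j$ by
$$\Delta_j(g)=\mathbb E[\ell_{f_j}-\ell_g].$$
It can be negative if $g$ uses descendants of $j$.

At any stage of the forward phase, let $P'$ be the law that uses the fitted mechanisms on $T$ and the true mechanisms elsewhere. This is well defined: list $T$ first and then the other vertices in a true topological order. Write $\mathbb E'$ for its mean. Then
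$$\mathrm{KL}(P\|P')=\sum_{i\in T}\Delta_i(g_i).\tag{2}$$
For $j\notin T$, no vertex of $T$ descends from $j$ in this hybrid model. Hence under $P'$, the variable $X_j$ has law $\nu_{f_j}$ given $X_{T\cup\mathrm{pa}(j)}$. This can fail under $P$.

For $\kappa\in(0,1/e)$ and sufficiently large constants $C_1,C_2$, set
$$\bar\kappa=C_1\kappa\log^4(1/\kappa),\qquad
\rho=\begin{cases}C_2\,d\,\bar\kappa^{1/2}&\text{in (Lin)},\\ C_2\,\bar\kappa^{1/(2+4\omega q)}&\text{in (Lip)}.\end{cases}$$

**Lemma 4.4.** *Suppose that $\mathrm{KL}(P\|P')\le\kappa$. Let $j\notin T$, $A\subseteq T$ and $g\in\mathcal F(A)$, and write $f=f_j$ and $u=f-g$. If $\min\{\Delta_j(g),\mathbb EQ_g\}\le\kappa$, then:*

- *(a) $\mathbb Eu^2+\mathbb E'u^2\le\bar\kappa$.*
- *(b) For every $t\in[0,1]$ and every bounded function $h$ of $X_{T\cup\mathrm{pa}(j)}$,*
$$|\mathbb E[h(D_{f-tu}-D_f)]|\le\bar\kappa\|h\|_\infty.$$
- *(c) $\|u\|_\infty\le\rho$. In (Lin), the coefficients of $u$ have $\ell_1$ norm at most $\rho$.*

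Part (a) bounds the next error by a multiple of the total error so far. Iterating such a bound would lose a factor exponential in $d$. The next lemma removes this loss.

**Lemma 4.5.** *Under the hypotheses of Lemma 4.4, let $r\in\mathcal F(A)$ be obtained from $f$ by freezing the coordinates outside $A$. Then*
$$\big|\Delta_j(g)-\mathbb EQ_g-\mathbb E[(r-g)D_g]\big|\le2\rho\bar\kappa .$$

Thus regret equals overdispersion, plus a term that screening controls, plus a remainder of *higher order* than $\kappa$. For inverse-polynomial $\kappa$, the remainder is below $\kappa/d$ and can be paid in all $d$ rounds. The three lemmas are proved in Appendices A and B.

## 5 Sample complexity

Let $c_1$ and $c_2\le1/64$ be sufficiently small constants. Choose $\kappa<1/e$ to be the largest power of $1/2$ such that
$$\rho\log^4(1/\kappa)\le c_1\epsilon\,d^{-3/2}.\tag{3}$$
Then $1/\kappa$ is polynomially bounded in $d/\epsilon$, and $\rho\bar\kappa\le\kappa/(64d)$. Set
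$$\eta=c_2\kappa/d,\qquad \tau=\begin{cases}2\bar\kappa&\text{in (Lin)},\\ \kappa/(32d)&\text{in (Lip)}.\end{cases}$$

Let $\mathcal G$ be the union of all the sets $\mathcal F(A)$. Let $\mathcal H=\{z_1,\dots,z_d\}$ in (Lin) and $\mathcal H=\mathcal G$ in (Lip).

**Lemma 5.1.** *With probability at least $1-\delta$, the empirical means of $\ell_g$, $Q_g$ and $hD_g$ are within $\eta$ of their expectations, simultaneously for all vertices, all $g\in\mathcal G$ and all $h\in\mathcal H$. It suffices to take $n=\tilde O(d\eta^{-2})$ in (Lin) and $n=\tilde O(\eta^{-q-2})$ in (Lip).*

Here $\tilde O$ hides powers of $\log(d/(\eta\delta))$.

**Proposition 5.2 (Forward phase).** *On the event of Lemma 5.1, every round has a candidate. The chosen pair satisfies $\Delta_j(g_j)\le\kappa/d$ and $\|g_j-f_j\|_\infty\le\rho$.*

The proposition does not assert that $T$ is a topological order of $W$, and in general it is not. Appendix C proves both statements and deduces Theorem 4.1.

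## 6 The Bernoulli family

Every two-point family is, after an affine change of $x$ and $\theta$, the family with $\nu$ uniform on $\{-1,1\}$. Take this $\nu$ and $s(x)=x$. The class (Lin) then consists of logistic networks.

**Theorem 6.1.** *Fix any $B>0$. Suppose that a randomized polynomial-time algorithm, given samples from any Bernoulli model in (Lin) of in-degree at most three, returns with probability at least $2/3$ a DAG $\hat W$ of in-degree at most three such that $S(\hat W)\le\min_{W'}S(W')+1$. Then $\mathsf{NP}=\mathsf{RP}$.*

The hard instances also lie in (Lip) with $q=3$. For every family with at least three support points, Theorem 4.1 solves this same problem, since its output is a subgraph of $W$.

The proof is in Appendix D. It encodes a formula in a weakly coupled Ising model, which is easy to sample. A satisfying assignment gives an elimination order that exhibits this model as a sparse logistic network. Encoding satisfiability in elimination orders is in the spirit of Verma and Pearl [18].

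## 7 Discussion

For exponential family DAGs in the two classes above, three support points suffice for global score optimization in polynomial time, and two do not unless $\mathsf{NP}=\mathsf{RP}$. A greedy algorithm does not need to find the correct order. It needs an estimate of its own regret that stays accurate after earlier mistakes.

The result has limits. The family must be known and correctly specified. The natural parameters must be bounded, which excludes log-linear dependence on untransformed Poisson counts. We make no claim about the unmodified GFBS rule. Our exponents are large and have not been optimized. It remains open to find the optimal rates, to remove the bound on outgoing weights in (Lin), and to classify multiparameter families.

## References

1. P. Abbeel, D. Koller and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *JMLR* 7, 2006.
2. R. J. Baxter. *Exactly Solved Models in Statistical Mechanics*. Academic Press, 1982.
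3. A. Bhattacharyya, D. Choo, S. Gayen and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927, 2024.
4. A. Bhattacharyya, S. Gayen, P. G. John, S. Sen and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.
5. A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021.
6. W. Chen, M. Drton and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika* 106, 2019.
7. D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR* 5, 2004.
8. D. R. Cox. Some remarks on overdispersion. *Biometrika* 70, 1983.
9. C. Daskalakis, V. Kandiros and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.
10. C. Deng, I. Lee and B. Aragam. Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667, 2026.
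11. M. Gao, Y. Ding and B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*, 2020.
12. A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
13. G. Park and S. Park. High-dimensional Poisson DAG model learning using $\ell_1$-regularized regression. arXiv:1810.02501, 2018.
14. G. Park and G. Raskutti. Learning quadratic variance function (QVF) DAG models via overdispersion scoring (ODS). *JMLR* 18, 2018.
15. G. Rajendran, B. Kivva, M. Gao and B. Aragam. Structure learning in polynomial time: Greedy algorithms, Bregman information, and exponential families. *NeurIPS*, 2021.
16. M. Shaked. On mixtures from exponential families. *JRSS B* 42, 1980.
17. E. Song, H. Park and G. Park. Discrete score matching enables causal discovery from count data. arXiv:2609.39326, 2026.
18. T. Verma and J. Pearl. Deciding morality of graphs is NP-complete. *UAI*, 1993.
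19. W. Zhou, X. He, W. Zhong and J. Wang. Efficient learning of quadratic variance function directed acyclic graphs via topological layers. arXiv:2111.01560, 2021.

## A Proof of Lemma 4.3

The functions $\ell_\theta,Q_\theta,D_\theta$ are polynomials in $x$ of degree at most two, with coefficients that are smooth on a neighborhood of $\Theta$. This gives (c). The bounds on $\mathbb E_\theta[\ell_\theta-\ell_\xi]$ follow from $c\le\psi''\le C$.

Define $m$ by $m(\mu_\theta)=\mathbb E_\theta X^2$. Then $m'(\mu_\theta)=\mathrm{Cov}_\theta(X^2,X)/V_\theta$, so
$$\pi_\xi(x)=x^2-m(\mu_\xi)-m'(\mu_\xi)(x-\mu_\xi).$$
Therefore
$$\mathbb E_\theta\pi_\xi=m(\mu_\theta)-m(\mu_\xi)-m'(\mu_\xi)(\mu_\theta-\mu_\xi).\tag{4}$$
Differentiating twice in $\theta$ at $\theta=\xi$ gives
$$m''(\mu_\xi)V_\xi^2=\mathbb E_\xi\big[\pi_\xi\cdot((X-\mu_\xi)^2-V_\xi)\big]=\mathbb E_\xi\pi_\xi^2>0.$$
The second equality holds because two monic quadratics differ by an affine function. By compactness, $m$ is strongly convex on the range of means, and (4) proves (a).

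For (b), we use the identity
$$\frac{d}{d\theta}\mathbb E_\theta R_\theta=\mathbb E_\theta\partial_\theta R_\theta+\mathbb E_\theta[(X-\mu_\theta)R_\theta],$$
valid for polynomials $R_\theta$ with smooth coefficients. We apply it to three polynomials of mean zero.

1. Taking $R_\theta=Q_\theta$ gives $\mathbb E_\theta\partial_\theta Q_\theta=0$. Since $D_\theta=x-\mu_\theta+\partial_\theta Q_\theta$, we get $\mathbb E_\theta D_\theta=0$.
2. Taking $R_\theta=(x-\mu_\theta)Q_\theta$ gives
$$\mathbb E_\theta[(X-\mu_\theta)\partial_\theta Q_\theta]=-\mathbb E_\theta[(X-\mu_\theta)^2Q_\theta]=-V_\theta,$$
by the normalization of $Q$. Hence $\mathbb E_\theta[(X-\mu_\theta)D_\theta]=0$.
3. Taking $R_\theta=D_\theta$ now gives $\mathbb E_\theta\partial_\theta D_\theta=0$.

So $\xi\mapsto\mathbb E_\theta D_\xi$ and its derivative both vanish at $\xi=\theta$. Taylor's theorem proves (b). ∎

## B Proofs of Lemmas 4.4 and 4.5

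### B.1 Proof of Lemma 4.4

Let $p,p'$ be the densities of $P,P'$. Put $v=\mathbb Eu^2+\mathbb E'u^2$ and $\Lambda=\log^2(1/\kappa)$. We have
$$\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(P\|P')\le\kappa.$$
Since $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ and $|u|\le2B$,
$$v\le3\mathbb E'u^2+C\kappa.\tag{5}$$

Under both laws, $X_j$ is a mixture of the $\nu_\theta$ with $\theta\in\Theta$, so $e^{c|X_j|}$ has bounded mean. Let $U$ be any random variable with $|U|\le C|u|(1+X_j^2)$. Splitting at $|X_j|=C\log(1/\kappa)$ gives $\mathbb EU^2+\mathbb E'U^2\le C(\Lambda^2v+\kappa)$. By Cauchy–Schwarz,
$$|\mathbb EU-\mathbb E'U|\le\sqrt{2\kappa(\mathbb EU^2+\mathbb E'U^2)}\le C(\Lambda\sqrt{\kappa v}+\kappa).\tag{6}$$

**(a)** Since $\mathbb EQ_f=0$, one of $U=\ell_f-\ell_g$ and $U=Q_g-Q_f$ satisfies $\mathbb EU\le\kappa$. Conditioning on $X_{T\cup\mathrm{pa}(j)}$ under $P'$ and using Lemma 4.3(a) gives $\mathbb E'U\ge c\,\mathbb E'u^2$. By Lemma 4.3(c), inequality (6) applies. Together with (5), it gives
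$$v\le C(\kappa+\Lambda\sqrt{\kappa v}).$$
Hence $v\le C\Lambda^2\kappa$.

**(b)** Assume $\|h\|_\infty=1$ and take $U=h(D_{f-tu}-D_f)$. The same conditioning and Lemma 4.3(b) give $|\mathbb E'U|\le Cv$. By (6), $|\mathbb EU|\le C\Lambda^2\kappa$. Taking $C_1$ large proves (a) and (b).

**(c) in (Lin).** Write $u=u_0+\sum_ku_kz_k$. Given all other variables $X_{-k}$, the law of $X_k$ has density proportional to $\exp\sum_{i:\,k\to i}\ell_{f_i}(X_i)$ with respect to $\nu_{f_k}$. As $x_k$ varies, the exponent changes by at most
$$Y_k=2\sum_i|w_{ik}|\big(|X_i|+\max_{\theta\in\Theta}|\mu_\theta|\big).$$
So the normalized density is at least $e^{-Y_k}$. The width bound gives $\mathbb EY_k\le C$. By Jensen's inequality,
$$\mathbb E\,\mathrm{Var}(Z_k\mid X_{-k})\ge\mathbb Ee^{-Y_k}\cdot\min_{\theta\in\Theta}\mathrm{Var}_\theta(s)\ge c.$$
Consequently $\bar\kappa\ge\mathbb E\,\mathrm{Var}(u\mid X_{-k})\ge cu_k^2$ for every $k\ge1$. Also $|u_0|\le\bar\kappa^{1/2}+\sum_{k\ge1}|u_k|$. The coefficients therefore have $\ell_1$ norm at most $Cd\bar\kappa^{1/2}$.

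**(c) in (Lip).** The function $u$ is $2L$-Lipschitz and depends on at most $2q$ coordinates. Let $M=\|u\|_\infty$. Then $|u|\ge M/2$ on a box of radius $cM$ in those coordinates, centered at a point of $\mathcal Z^d$.

For any measurable set $E$, Cauchy–Schwarz gives $\nu(E)^2\le\nu_\theta(E)e^{\psi(\theta)+\psi(-\theta)}$. So each side of the box has probability at least $cM^{2\omega}$ under every $\nu_\theta$. Conditioning in a true topological order shows that the box has $P$-probability at least $cM^{4\omega q}$. Thus $cM^{2+4\omega q}\le\mathbb Eu^2\le\bar\kappa$. ∎

### B.2 Proof of Lemma 4.5

By the definition of $D$,
$$(\ell_f+Q_f)-(\ell_g+Q_g)=\int_0^1uD_{f-tu}\,dt.$$
Take expectations, use $\mathbb EQ_f=0$, and apply Lemma 4.4(b,c) with $h=u$. This gives
$$|\Delta_j(g)-\mathbb EQ_g-\mathbb E[uD_f]|\le\rho\bar\kappa.$$

The function $f-r$ depends only on the true parents of $j$, and $D_f$ has mean zero given those parents. Hence $\mathbb E[uD_f]=\mathbb E[(r-g)D_f]$.

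Since $g$ depends only on $A$, the function $r-g$ is obtained from $u$ by freezing coordinates. So $\|r-g\|_\infty\le\rho$. By Lemma 4.4(b), replacing $D_f$ by $D_g$ costs at most another $\rho\bar\kappa$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Let $M=C\log(nd/(\eta\delta))$. By the exponential tail bound, all sample entries lie in $[-M,M]$ with probability at least $1-\delta/2$. Multiplying any of the functions in the lemma by $\mathbf 1\{|X_j|\le M\}$ changes its expectation by at most $\eta/4$.

The truncated functions are bounded by $CM^2$ and are $CM^2$-Lipschitz in $(g,h)$ for the uniform norm. The classes $\mathcal G$ and $\mathcal H$ have uniform $t$-nets whose log-cardinality is at most
$$N_t=\begin{cases}Cd\log(C/t)&\text{in (Lin)},\\ C(\log d+t^{-q}\log(C/t))&\text{in (Lip)}.\end{cases}$$
Take $t=c\eta/M^2$. Hoeffding's inequality and a union bound prove the claim once
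$$n\ge CM^4\eta^{-2}\big(N_t+\log(2d/\delta)\big).$$
∎

### C.2 Proof of Proposition 5.2

We use induction on the rounds. By (2) and the induction hypothesis, $\mathrm{KL}(P\|P')\le\kappa$ at the start of the current round.

**Step 1: screening makes overdispersion accurate.** We claim that every candidate with $\min\{\Delta_j(g),\mathbb EQ_g\}\le\kappa$ satisfies
$$|\Delta_j(g)-\mathbb EQ_g|\le\kappa/(8d).\tag{7}$$

In (Lin), $r-g$ is an affine function of $Z_A$ whose coefficients have $\ell_1$ norm at most $\rho$. For $k\in A$, screening gives $|\mathbb E[Z_kD_g]|\le\tau+\eta\le3\bar\kappa$. For the intercept, $\mathbb ED_f=0$ and Lemma 4.4(b) give $|\mathbb ED_g|\le\bar\kappa$. By Lemma 4.5, the left side of (7) is at most $5\rho\bar\kappa\le\kappa/(8d)$.

In (Lip), both $r$ and $g$ belong to $\mathcal F(A)$. By screening and Lemma 4.5, the left side of (7) is at most $2(\tau+\eta)+2\rho\bar\kappa\le\kappa/(8d)$.

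**Step 2: a good candidate exists.** Let $j$ be the first vertex outside $T$ in a true topological order. Then $\mathrm{pa}(j)\subseteq T$, although $T$ may also contain descendants of $j$. Whenever $\mathrm{pa}(j)\subseteq A$, we have $f=f_j\in\mathcal F(A)$. In that case $g=\mathrm{Fit}(j,A)$ satisfies $\Delta_j(g)\le3\eta\le\kappa$.

In (Lin), suppose that $\mathrm{pa}(j)\subseteq A$ at some iteration of the screening loop. For a true parent $k$, we have $\mathbb E[Z_kD_f]=0$. Lemma 4.4(b) then gives $|\hat{\mathbb E}[Z_kD_g]|\le\bar\kappa+\eta\le\tau$. So no true parent is ever removed.

In (Lip), take $A=\mathrm{pa}(j)$. Conditioning on the parents and using Lemma 4.3(a) gives $c\,\mathbb Eu^2\le\Delta_j(g)\le3\eta$. By Lemma 4.3(b), $|\hat{\mathbb E}[hD_g]|\le C\eta$ for every $h\in\mathcal F(A)$. This is at most $\tau$ when $c_2$ is small.

In both classes, $j$ has a candidate of regret at most $3\eta$. By (7), this candidate satisfies
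$$\hat{\mathbb E}Q_g\le4\eta+\kappa/(8d)\le\kappa/(4d).$$

**Step 3: the greedy choice is good.** By Step 2, the chosen candidate satisfies $\mathbb EQ_g\le\kappa/(4d)+\eta\le\kappa/(2d)$. By (7), its regret is at most $\kappa/d$. Lemma 4.4(c) gives the uniform bound. ∎

### C.3 Proof of Theorem 4.1

Work on the event of Lemma 5.1. If $k\notin\mathrm{pa}(j)$, Proposition 5.2 gives $\mathrm{str}_k(g_j)\le2\rho$, so coordinate $k$ is frozen. Hence $\hat W\subseteq W$.

Every frozen coordinate has strength at most $4\rho$. By (3),
$$\|\hat f_j-f_j\|_\infty\le5d\rho\le5c_1\epsilon/\sqrt d.$$
This proves conclusions 2 and 3.

Since $\hat f_j$ uses only true parents, Lemma 4.3(a) gives
$$\mathrm{KL}(P\|\hat P)\le C\sum_j\|\hat f_j-f_j\|_\infty^2\le\epsilon.$$
With (1), this proves conclusion 1.

In (Lin), (3) gives $1/\kappa=\tilde O(d^5/\epsilon^2)$, so $n=\tilde O(d\eta^{-2})=\tilde O(d^{13}/\epsilon^4)$. The running time was bounded in Section 3. ∎

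## D Proof of Theorem 6.1

### D.1 Eliminating a vertex

Consider an Ising model $P(x)\propto\exp\sum_{\{y,z\}}J_{yz}x_yx_z$. To *eliminate* a vertex is to sum over its variable.

Suppose that a vertex has at most three neighbors, with couplings $\alpha,\beta,\gamma$, where a missing coupling is zero. Its conditional law is logistic with these weights. Eliminating it leaves an Ising model, by the star–triangle rule [2]. The coupling of the first two neighbors increases by
$$K(\alpha,\beta;\gamma)=\frac14\log\frac{\cosh^2\gamma+\sinh^2(\alpha+\beta)}{\cosh^2\gamma+\sinh^2(\alpha-\beta)},$$
and the other pairs change correspondingly. This formula is the coefficient of $x_1x_2$ in the even function $\log\cosh(\alpha x_1+\beta x_2+\gamma x_3)$.

As its arguments tend to zero, $K(\alpha,\beta;\gamma)=(1+o(1))\alpha\beta$. Put $K_0=K(J,J;J)$. Since $K(J,J;\gamma)=\frac14\log(1+\sinh^2(2J)/\cosh^2\gamma)$, we have, as $J\to0$,
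$$K(J,J;\gamma)-K_0=(1+o(1))J^4\qquad\text{if }\gamma=O(J^3).\tag{8}$$

### D.2 The construction

Fix a 3-CNF formula. There is a *signal* for each literal, one for each clause, and a root signal $R$. Couplings assigned to the same pair are added.

**Fans.** Each signal $\sigma$ has a *fan*, made of vertices $y_0,\dots,y_m$ and at least three further vertices called *keys*. Its *head* is $h_\sigma=y_0$.

Assign three inputs to each $y_i$. For $i<m$, they are $y_{i+1}$ and two distinct keys. For $i=m$, they are three distinct keys. Use each key at least four times, with $m$ linear in the number of keys. Put coupling $J$ between $y_i$ and each of its inputs, and $-K_0$ between each pair of its inputs. Provide enough keys that each use below takes a fresh one.

**Cells.** A *cell* from vertices $v,v'$ to a signal $\sigma$ has two new vertices $a,a'$, called *twins*. Each twin has coupling $J$ to both $v$ and $v'$. Their couplings to $h_\sigma$ are $J$ and $-J$, respectively. They are also coupled to each other, as specified below.

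Exchanging the twins and flipping the head preserves the energy of the cell. So the sum of its factor over both twins does not depend on the head. We say that eliminating the twins *detaches* the head.

**Clauses.** For a clause $\Gamma=\lambda_1\vee\lambda_2\vee\lambda_3$, add a cell from keys of $\lambda_1$ and $\lambda_2$ to $\Gamma$. Add another from keys of $\Gamma$ and $\lambda_3$ to $R$. In both, the twins have mutual coupling $J$.

**Variables.** For each pair of complementary literals $\lambda,\bar\lambda$, add vertices $e_\lambda,e_{\bar\lambda}$ with mutual coupling $J$. For each literal $\lambda$, add a cell from $e_\lambda$ and a key $k_\lambda$ of $R$ to the signal $\lambda$. Its twins have mutual coupling $-K_0$.

Let $N$ be the number of vertices, and take $J=c/N^2$ with $c$ small and rational. All couplings have magnitude at most $2J$, and their magnitudes sum to at most one. So $P$ and all its marginals are within a factor $e^2$ of uniform. In particular, $P$ can be sampled by rejection, whether or not the formula is satisfiable.

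### D.3 A satisfying assignment gives a logistic network

We give an order in which each vertex has at most three neighbors when it is eliminated. There are two basic moves.

- **Removing a fan.** Once its head is detached from all cells, eliminate $y_0,\dots,y_m$ in order. At its turn, $y_i$ has coupling $J$ to its three inputs and no other neighbors. Its elimination cancels the three couplings $-K_0$ assigned with it. Afterwards no coupling of the fan remains.
- **Removing a clause cell.** Once the fan of either of its keys has been removed, eliminate that key, whose only neighbors are the twins. Then eliminate the twins. Each has at most three neighbors, and the cell leaves no coupling behind.

For each true literal $\lambda$, first eliminate $e_\lambda$. This cancels the coupling between its twins. Each twin now has the three neighbors $h_\lambda,k_\lambda,e_{\bar\lambda}$. Eliminate both twins. This detaches $h_\lambda$ and leaves between $k_\lambda$ and $e_{\bar\lambda}$ the coupling
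$$\gamma_0=2K(J,K_0;J)=(2+o(1))J^3.\tag{9}$$

Remove the fans of the true literals. Every clause has a true literal, so the two basic moves remove all cells into $R$. Remove the fan of $R$.

For each true literal $\lambda$, now eliminate $k_\lambda$, $e_{\bar\lambda}$, $k_{\bar\lambda}$ and the twins of $\bar\lambda$, in that order. Each has at most two neighbors. Then remove the fans of the false literals, the remaining clause cells, the remaining fans, and any isolated vertices.

Reversing this order factors $P$ as a logistic network of in-degree at most three. Its weights have magnitude at most $2J$, so its width is at most $2NJ\le B$.

### D.4 A nearly optimal DAG gives a satisfying assignment

Suppose that the formula is satisfiable. Let $W'$ have in-degree at most three, and fix a topological order of it. By the chain rule for entropy,
$$S(W')-\min S=\sum_yI\big(X_y;X_{\mathrm{pred}(y)}\mid X_{\mathrm{pa}_{W'}(y)}\big),\tag{10}$$
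where $\mathrm{pred}(y)$ is the set of predecessors of $y$. Eliminate the vertices in the reverse order, calling a vertex *alive* until it is eliminated.

In the marginal $p$ of the alive variables, define the interaction of $y$ and $z$ by
$$\tilde J_{yz}=\frac14\log\frac{p(+,+)\,p(-,-)}{p(+,-)\,p(-,+)},$$
with the other alive variables fixed. Call $y$ and $z$ *linked* if $|\tilde J_{yz}|\ge J^4/2$ for all values of those variables.

Suppose that $y$ has four links when it is eliminated. One of them joins it to a predecessor $z$ that is not its parent. Flipping $x_z$ changes $P(X_y=1\mid X_{\mathrm{pred}(y)})$ by at least $cJ^4$ and leaves the parents unchanged. All marginals are comparable to uniform, so Pinsker's inequality bounds the term of $y$ in (10) below by $c_3J^8$, for an absolute constant $c_3>0$.

Assume from now on that (10) is less than $c_3J^8$. Then **every vertex has at most three links when it is eliminated.**

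Call a pair *strong* if the construction assigned it a coupling $\pm J$. Its total coupling has magnitude at least $3J/4$. We claim that a strong pair is linked while both its vertices are alive.

Consider the log-partition function of the eliminated variables, and extend $x_y,x_z$ to $[-1,1]$. Its mixed derivative is the covariance of $\sum_oJ_{yo}X_o$ and $\sum_oJ_{zo}X_o$, where $o$ ranges over the eliminated vertices. Thus $|\tilde J_{yz}-J_{yz}|\le(2NJ)^2\le J/4$, which proves the claim.

**(i) The head is the first vertex of its fan to be eliminated, and it outlives all twins of cells into its signal.** Every other vertex of the fan, including each key, has four strong neighbors within the fan. The head has three, and an alive twin would be a fourth.

**(ii) Every clause contains a literal whose head is eliminated before $h_R$.** Consider the first twin eliminated in a clause cell. The other twin and the target head are still alive, so one of the two keys is already gone. By (i), the head of that key's fan is gone too. Apply this to the cell into $R$ and then, if needed, to the cell into the clause signal.

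**(iii) The heads of two complementary literals cannot both be eliminated before $h_R$.** Until $h_R$ is eliminated, both $k_\lambda$ and $k_{\bar\lambda}$ are alive, by (i). Consider the six vertices consisting of $e_\lambda,e_{\bar\lambda}$ and their four twins. Their only outside neighbors are these two keys and the two heads. Each head stays alive until it is detached. Eliminations elsewhere therefore do not affect the interactions of these six vertices, and we may compute them by the star–triangle rule.

Initially each twin has four links. So the first of the six to be eliminated, if any, is $e_\lambda$ or $e_{\bar\lambda}$. By symmetry, say it is $e_\lambda$. Let $a,a'$ be the twins of $\lambda$, and let $b,b'$ be those of $\bar\lambda$.

The vertices $b,b'$ keep their four links while $e_{\bar\lambda}$ is alive. If both $a$ and $a'$ are alive, $e_{\bar\lambda}$ is linked to all four twins. If exactly one is alive, $e_{\bar\lambda}$ is linked to that twin, to $b$ and $b'$, and to $k_\lambda$, the last with coupling $(1+o(1))J^3$.

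Hence $e_{\bar\lambda}$ can be eliminated only after both $a$ and $a'$. At that point its couplings to $b,b',k_\lambda$ are $J,J,\gamma_0$. After its elimination, (8) and (9) show that $b$ still has four links:

- to $h_{\bar\lambda}$ and $k_{\bar\lambda}$, with magnitude $J$;
- to $k_\lambda$, with magnitude $(2+o(1))J^4$;
- to $b'$, with magnitude $(1+o(1))J^4$.

The same holds for $b'$. So neither twin is eliminated before $h_R$, and by (i) neither is $h_{\bar\lambda}$. This proves (iii).

By (ii) and (iii), the literals whose heads are eliminated before $h_R$ are consistent and satisfy every clause.

### D.5 Conclusion

Take $\lceil2/(c_3J^8)\rceil$ independent copies of the construction. This has polynomial size. If the formula is satisfiable, the product is a model in (Lin) of in-degree at most three.

By independence, deleting edges between copies does not change the score of a DAG. If its total excess score is at most one, then some copy has excess less than $c_3J^8$. By Appendix D.4, that copy yields a satisfying assignment.

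Run the assumed learner for its allotted time on samples generated by rejection. Computing the couplings to polynomially many bits makes the sampling error negligible. Read an assignment from each copy, and accept only if one of them satisfies the formula. This procedure never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $1/2$. Hence 3-SAT is in $\mathsf{RP}$. ∎
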